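\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stationary Variance Thresholds Can Be Almost as Costly as Always Transmitting in Vector Estimation with Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a single sensor that sends raw measurements of a linear Gaussian vector process over an i.i.d.\ packet dropping channel. The cost is the long run average of a convex combination of error covariance and energy. Leong, Dey and Quevedo showed that a threshold rule on the error covariance need not be optimal for such systems. We determine how much it can lose in the worst case. Our lower bounds hold for all \emph{monotone} policies, meaning stationary, possibly randomized, policies whose transmission probability increases with the error covariance in the positive semi-definite order. For every positive reception probability and every $\varepsilon>0$, we construct a system on which a periodic schedule has total cost at most $\varepsilon$ times the energy cost of always transmitting, while every monotone policy has total cost at least $1-\varepsilon$ times that energy cost. As $\varepsilon\to0$, this is the largest gap possible. The dimension of the system depends on $\varepsilon$ and on the reception probability, but three states and a scalar measurement suffice when that probability is close enough to one. For every positive reception probability, systems with two states and two outputs already make the ratio of the best monotone cost to the optimal cost unbounded.
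\end{abstract}

\section{Introduction}
In variance based event triggered estimation, a sensor transmits when the error covariance at a remote estimator becomes too large \cite{TD}. For a vector process, size can be measured by the trace, the determinant, the largest eigenvalue or the variance of the predicted output. All of these choices share one property: if a covariance triggers a transmission, so does every larger covariance. This paper asks what that property alone can cost.

\emph{Related Work}: Our starting point is the work of Leong, Dey and Quevedo \cite{LDQ}. For one sensor that transmits its \emph{local state estimate} over a lossy channel, they proved that a threshold policy is optimal in every dimension. Later monotonicity results for such sensors cover multiple processes \cite{WDCS} and hidden Markov channels \cite{MS}.

For sensors that transmit \emph{measurements}, the known threshold results concern scalar systems. One is stated in \cite[Sec.~V]{LDQ}. Dance and Silander \cite{DS} proved one for discounted costs, $|A|\le1$ and no packet drops, and \cite{LFD} treats continuous time. For vector systems, \cite[Example~V.4]{LDQ} gives two ordered covariances at which the one-step benefit of transmitting is ordered the wrong way. A similar example appears in \cite[Example~VI.2]{LQDD}. These are the closest results that we know of. They rule out exact optimality, but leave open whether a well chosen trigger is always nearly optimal.

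In sensor selection and scheduling, the error covariance is known to lack diminishing returns \cite{JS}, and greedy selection can be arbitrarily poor \cite{YWRS}. Our examples also use measurements that are worth more together than apart, through the classical device of differencing coloured noise \cite{BH}. The new difficulty is to defeat an entire class of feedback policies, whose triggering function may be tailored to the system.

\emph{Summary of Contributions}: We consider one sensor transmitting measurements with reception probability $\lambda\in(0,1]$, under the average cost criterion. A stationary, possibly randomized, policy is called monotone if its transmission probability is increasing in the error covariance.
\begin{itemize}
\item For every $\lambda$, the supremum over systems of the gap between the best monotone cost and the optimal cost equals the full energy cost of always transmitting (Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}).
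\item In particular, there are systems on which a periodic schedule transmits at most $1\%$ of the time, while a monotone policy must transmit at least $99\%$ of the time to come within a factor $100$ of its mean square error.
\item Any fixed accuracy in this result is reached with three states and a scalar measurement, provided $\lambda$ is close enough to one. This case covers the trigger of \cite{TD}.
\item For every $\lambda$, monotone policies have no constant factor guarantee on systems with two states, two outputs and positive definite noise covariances (Theorem~\ref{thm:two}).
\end{itemize}
These are worst case statements, in which the system depends on the required gap. They do not cover time-varying thresholds, which can reproduce any periodic schedule.

Sections~\ref{sec:model} and~\ref{sec:opt} set up the model and the optimization problem. Section~\ref{sec:main} determines the worst case gap, and Section~\ref{sec:two} treats two state systems.

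\section{System Model}
\label{sec:model}
We use the model of \cite[Sec.~V]{LDQ} with one sensor:
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0.
\]
Here $x_0\in\mathbb{R}^n$ is Gaussian, and $\{w_k\}$, $\{v_k\}$ are i.i.d.\ zero mean Gaussian with covariances $Q$, $R$. All of these are mutually independent. We write $X\le Y$ if $Y-X$ is positive semi-definite. A system is \emph{admissible} if $R$ is positive definite, $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable.

The sensor transmits $y_k$ if $\nu_k=1$ and is \emph{silent} if $\nu_k=0$. The channel variables $\gamma_k\in\{0,1\}$ are i.i.d., independent of the process and the noises, with $\mathbb{P}(\gamma_k=1)=\lambda\in(0,1]$. There is a \emph{reception} at time $k$ if $\nu_k\gamma_k=1$. A policy chooses $\nu_k$ from past decisions, past reception times and independent randomization.

The Kalman prediction error covariance $P_k\triangleq P_{k|k-1}$ starts from a given $P_0\ge0$. It satisfies $P_{k+1}=g(P_k)$ if there is a reception at time $k$, and $P_{k+1}=f(P_k)$ otherwise, where
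\[
f(X)\triangleq AXA^T+Q,\qquad g(X)\triangleq f(X)-AXC^T(CXC^T+R)^{-1}CXA^T.
\]
We will use the standard facts (see \cite[Lemma~1]{Sin})
\begin{equation}
\label{eq:order}
g(X)\le f(X),\qquad 0\le X\le Y\ \Rightarrow\ f(X)\le f(Y)\ \text{ and }\ g(X)\le g(Y).
\end{equation}

\section{Optimization of Transmission Scheduling}
\label{sec:opt}
Fix $\beta\in(0,1)$ and a transmission energy $E>0$. The cost of a policy is
\begin{equation}
\label{eq:cost}
\rho\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Ex\big[\beta\tr P_k+(1-\beta)E\nu_k\big].
\end{equation}
Charging $P_{k+1}$ instead of $P_k$ gives the same value. Let $\rho^*$ be the infimum over all policies.

A \emph{stationary} policy is a Borel function $\pi$ from covariances to $[0,1]$. It transmits at time $k$ with conditional probability $\pi(P_k)$. It is \emph{monotone} if
\[
X\le Y\ \Rightarrow\ \pi(X)\le\pi(Y).
\]
Every rule that compares an increasing function of $P_k$ with a fixed threshold is monotone. Let $\rho^{\rm mon}$ be the infimum of (\ref{eq:cost}) over monotone policies.

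\begin{lemma}
\label{lem:always}
For every admissible system, $\rho^{\rm mon}\le\rho^*+(1-\beta)E$.
\end{lemma}
\begin{proof}
The policy $\pi\equiv1$ is monotone. By (\ref{eq:order}) and induction, its covariance is at all times at most that of any other policy driven by the same $\{\gamma_k\}$. Its energy term is $(1-\beta)E$.
\end{proof}

We will show that this bound cannot be improved.

\emph{Preliminaries}: For positive definite $W$, define
\[
\rho_W\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Ex\big[\tr(WP_k)+\nu_k\big].
\]
In the coordinates $x_k'=((1-\beta)E/\beta)^{1/2}W^{1/2}x_k$, the cost (\ref{eq:cost}) equals $(1-\beta)E\rho_W$. A change of coordinates preserves admissibility and the class of monotone policies. It therefore suffices to construct examples for $\rho_W$, with a $W$ of our choice.

In all of our examples, the first component $\xi_k$ of $x_k$ is a random walk with increment variance $q>0$. Let $p_k\triangleq(P_k)_{11}$ and $p_k^+\triangleq p_{k+1}-q$. These are the error variances of $\xi_k$ before and after the measurement update. For $k\ge1$ they are positive, and we put
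\[
\Delta_k\triangleq p_k-p_k^+,\qquad \iota_k\triangleq\frac1{p_k^+}-\frac1{p_k}.
\]
Both vanish if there is no reception, and $\Delta_k=p_kp_k^+\iota_k$. The same identity, applied to the truncated variances, gives for every $c>0$
\begin{equation}
\label{eq:trunc}
0\le\min(p_k,c)-\min(p_k^+,c)\le\min\{c,\ \Delta_k,\ c^2\iota_k\}.
\end{equation}
Throughout, $O(1)$ denotes a term that remains bounded as $K\to\infty$.

For integers $T>m\ge1$, the \emph{$(m,T)$ schedule} transmits exactly at the times $iT,\dots,iT+m-1$, $i\ge0$. These times form burst $i$. Given the channel outcomes in a burst, call it \emph{$\sigma^2$-good} if some linear combination of its received measurements equals a convex combination of the values of $\xi$ during the burst, plus a zero mean noise that is independent of $\{\xi_k\}$ and has variance at most $\sigma^2$.

\begin{lemma}
\label{lem:periodic}
If each burst $i\ge1$ of the $(m,T)$ schedule is $\sigma^2$-good with probability at least $1/2$, then $\limsup_k\Ex p_k\le\sigma^2+3qT$.
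\end{lemma}
\begin{proof}
See Appendix~\ref{app:periodic}.
\end{proof}

\section{Worst Case Performance of Monotone Policies}
\label{sec:main}

\subsection{A Family of Systems}
Let $z_1,z_2,\dots$ be i.i.d.\ standard Gaussian vectors in $\mathbb{R}^d$, let $e_1$ be the first unit vector, and let
\[
y_k=\xi_ke_1+z_k-Bz_{k-1}+v_k.
\]
With $x_k=(\xi_k,z_{k-1},z_k)$ and $r>0$, this is the system
\begin{equation}
\label{eq:family}
A=\begin{bmatrix}1&0&0\\0&0&I\\0&0&0\end{bmatrix},\quad
Q=\diag(q,0,I),\quad C=\begin{bmatrix}e_1&-B&I\end{bmatrix},\quad R=rI.
\end{equation}
It is admissible, since the only nonzero eigenvalue of $A$ belongs to $\xi$, which is both excited and observed. We use two choices of $B$, each with a constant $\kappa\ge\|B\|$:
\begin{itemize}
\item[(a)] $\lambda<1$, $\kappa=\lambda^{-1/2}$, and $Bz=\kappa\,(0,z^{(1)},\dots,z^{(d-1)})^T$.
\item[(b)] $d=1$ and $B=\kappa=1$.
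\end{itemize}
In both cases, long strings of consecutive receptions cancel most of the noise. In case (a), the $j$th reception of a string has probability $\lambda^j$ and brings information of order $\lambda^{-j}$. As in the St.~Petersburg game, each position $j\le d$ then contributes a comparable amount in expectation. The lower bound will show that a monotone policy cannot both stay silent at low variances and complete the strings that lead to them.

The maps $f$ and $g$ take values in the set $\mathcal{S}$ of covariances of the form $\diag(X,I)$, where $X$ has size $d+1$. Thus $P_k\in\mathcal{S}$ for $k\ge1$. With $F(u)\triangleq\diag(u,I,I)$, we have
\begin{equation}
\label{eq:reset}
g(P)\le f(P)=F(P_{11}+q),\qquad P\in\mathcal{S}.
\end{equation}

\begin{lemma}
\label{lem:growth}
Under any policy, for $k\ge2$,
\[
\sqrt{\iota_k}\le1+\kappa\sqrt{\iota_{k-1}},\qquad
\sqrt{\Delta_k}\le p_k+\kappa\sqrt{\Delta_{k-1}}.
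\]
\end{lemma}
\begin{proof}
Let $k\ge1$, and condition on the data received before time $k$. Let $c_k$ be the covariance of $z_{k-1}$ with $\xi_k$. The covariance of $y_k$ with $\xi_k$ is $p_k\eta_k$, where $\eta_k\triangleq e_1-Bc_k/p_k$. Let $\Sigma_k$ be the covariance of $y_k$ given also $\xi_k$. Then $\Sigma_k\ge I$, because $z_k$ is independent of $(\xi_k,z_{k-1},v_k)$.

If there is a reception, the Kalman update and the matrix inversion lemma give
\[
\iota_k=\eta_k^T\Sigma_k^{-1}\eta_k,\qquad
c_{k+1}=-(\Sigma_k+p_k\eta_k\eta_k^T)^{-1}p_k\eta_k=-p_k^+\Sigma_k^{-1}\eta_k.
\]
Otherwise $\iota_k=0$ and $c_{k+1}=0$. In both cases $\sqrt{\iota_k}\le\|\eta_k\|$ and $\|c_{k+1}\|\le p_k^+\sqrt{\iota_k}$. Hence, for $k\ge2$,
\[
p_k\sqrt{\iota_k}\le p_k+\kappa\,p_{k-1}^+\sqrt{\iota_{k-1}}.
\]
The first claim follows from $p_{k-1}^+\le p_k$. The second follows from $p_t^+\sqrt{\iota_t}\le\sqrt{\Delta_t}\le p_t\sqrt{\iota_t}$ for $t=k-1,k$.
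\end{proof}

\subsection{Structural Properties of Monotone Policies}
Fix an integer $L\ge2$. Put $\Lambda\triangleq L(L+2)$, $\ell\triangleq4L\Lambda$, and
\begin{equation}
\label{eq:a}
a\triangleq\frac{\kappa-1}{2\sqrt{L\Lambda}}\ \text{ in case (a)},\qquad
a\triangleq\frac1{8\ell^2\sqrt L}\ \text{ in case (b)}.
\end{equation}
The constant $a$ does not depend on $d$, $q$ or $r$. In this subsection we assume $q\le a^2$ and set $\bar p\triangleq a\sqrt q$, so that $q\le\bar p$.

Fix a monotone policy $\pi$, and define
\[
s_0(P)\triangleq1,\qquad s_j(P)\triangleq\prod_{i=0}^{j-1}\pi(g^i(P)).
\]
From covariance $P$, the next $j$ steps are all receptions with probability $\lambda^js_j(P)$. The quantity $s_j(P)$ is nonincreasing in $j$, and by (\ref{eq:order}) it is nondecreasing in $P$. Hence there is a $\theta\in[0,\bar p]$ such that
\begin{equation}
\label{eq:theta}
s_L(F(u))<1-\frac1L\ \text{ for }0\le u<\theta,\qquad
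s_L(F(u))\ge1-\frac1L\ \text{ for }\theta<u\le\bar p.
\end{equation}
Call $P\in\mathcal{S}$ \emph{low} if $P_{11}+q<\theta$.

\begin{lemma}
\label{lem:low}
For every $P\in\mathcal{S}$,
\[
\sum_{j\ge0:\ g^j(P)\text{ is low}}s_j(P)\le L(L+1).
\]
\end{lemma}
\begin{proof}
If $g^j(P)$ is low, then (\ref{eq:reset}) gives $g^{j+1}(P)\le F(u)$ for some $u<\theta$. By (\ref{eq:theta}),
\[
s_{j+L+1}(P)=s_{j+1}(P)\,s_L(g^{j+1}(P))\le(1-1/L)\,s_j(P).
\]
Thus $s_j(P)\le L\,[s_j(P)-s_{j+L+1}(P)]$. The bracketed differences are nonnegative for all $j\ge0$, and their sum telescopes to at most $L+1$.
\end{proof}

We now divide time into \emph{runs}. A run starts at each time $t\ge2$ such that there was no reception at $t-1$. It consists of zero or more consecutive receptions, followed by one step without a reception, which ends it. If $\lambda=1$, a run may never end. By (\ref{eq:reset}), a run starting at $t$ has $P_t=F(p_t)$.

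A reception at time $k$ in a run is \emph{marked} if it is among the first $L$ receptions of that run, or if $P_{k+1}$ is low. Put
\[
c\triangleq\theta+q\le2\bar p,\qquad \Phi(p)\triangleq\min(p,c),\qquad D_k\triangleq\Phi(p_k)-\Phi(p_k^+).
\]
The next lemma says that marked receptions offset only a small part of the drift $q$.

\begin{lemma}
\label{lem:marked}
In both cases (a) and (b),
\[
\Ex\sum_{k\le K,\ k\text{ marked}}D_k\le\frac{qK}{L}+O(1).
\]
\end{lemma}
\begin{proof}
(a) Condition on the history up to the start of a run, and let $P$ be the covariance at that time. The $j$th reception of the run occurs with probability $\lambda^js_j(P)$. It is marked if $j\le L$ or if $g^j(P)$ is low. By Lemma~\ref{lem:growth}, its value of $\iota$ is at most
\[
(1+\kappa+\dots+\kappa^{j-1})^2\le\frac{\lambda^{-j}}{(\kappa-1)^2}.
\]
The powers of $\lambda$ cancel. By (\ref{eq:trunc}) and Lemma~\ref{lem:low}, the expected contribution of the run is at most
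\[
\frac{c^2\,[L+L(L+1)]}{(\kappa-1)^2}\le\frac{4a^2q\Lambda}{(\kappa-1)^2}=\frac qL.
\]
At most $K$ runs start by time $K$.

(b) For a reception at time $k$ in a run, let $S_k$ be the sum of $\Delta_t$ over the times $t\le k$ in that run. We claim that
\begin{equation}
\label{eq:share}
D_k\le\frac{2S_k}{\ell}+8\ell^4c^2.
\end{equation}
If $p_k^+\ge c$ then $D_k=0$, and if $S_k\ge\ell c$ then $D_k\le c\le S_k/\ell$. In the remaining case, every $t\le k$ in the run satisfies $p_t\le p_k^++S_k\le2\ell c$.

If $k$ is among the first $\ell$ steps of the run, let $t_0$ be the step just before the run, so that $\Delta_{t_0}=0$. Otherwise let $t_0$ minimize $\Delta_t$ over $k-\ell<t\le k$. Either way, $\Delta_{t_0}\le S_k/\ell$ and $k-t_0\le\ell$. Lemma~\ref{lem:growth} with $\kappa=1$ gives $\sqrt{\Delta_k}\le\sqrt{S_k/\ell}+2\ell^2c$. Since $D_k\le\Delta_k$, this proves (\ref{eq:share}).

Next, condition on the history through a reception at time $t$ in a run. By Lemma~\ref{lem:low} applied to $P_{t+1}$, the expected number of marked receptions at times $k\ge t$ in the same run is at most $\Lambda$. Exchanging the order of summation gives
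\[
\Ex\sum_{k\le K,\ k\text{ marked}}S_k\le\Lambda\,\Ex\sum_{t=1}^K\Delta_t\le\Lambda(\Ex p_1+qK).
\]
Together with (\ref{eq:share}), this bounds the sum in the lemma by
\[
qK\Big(\frac{2\Lambda}{\ell}+32\ell^4a^2\Big)+O(1)=\frac{qK}L+O(1).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:lower}
In both cases (a) and (b), if $q\le a^2$, then for every monotone policy and every $P_0$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Ex\Big[\frac{p_k}{\bar p}+\nu_k\Big]\ge1-\frac6L.
\]
\end{lemma}
\begin{proof}
With at most one exception, each silent step in $\{1,\dots,K\}$ ends a run. Call a run \emph{long} if it has at least $L$ receptions, and \emph{short} otherwise. We count the runs that end in a silent step by time $K$. Below, $t$ denotes the start of the run.

(i) There are at most $K/L$ long runs.

(ii) There are at most $\sum_{k=1}^Kp_k/\bar p$ runs with $p_t>\bar p$.

(iii) A run with $\theta<p_t\le\bar p$ is short and ends in a silent step with conditional probability
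\[
\sum_{j=0}^{L-1}\lambda^j\big[s_j(P_t)-s_{j+1}(P_t)\big]\le1-s_L(F(p_t))\le\frac1L.
\]
The expected number of such runs is at most $K/L$.

(iv) It remains to bound the number $N_0$ of short runs with $p_t\le\theta$ that end by time $K$. We follow the change of $\Phi(p_k)$ from the start of a run to the start of the next. Measurement updates lower $\Phi$ by $D_k$, and the prediction steps $p_k^+\mapsto p_k^++q$ never lower it.

In a short run, all receptions are marked. If also $p_t\le\theta$, the first prediction step raises $\Phi$ by exactly $q$. The change over a short run is therefore at least
\[
q\,\mathbf{1}\{p_t\le\theta\}-\sum_{k\text{ marked in the run}}D_k.
\]

For a long run, compare $\Phi$ with $\Psi(p)\triangleq\min(p,\theta-2q)$. The function $\Phi-\Psi$ is nondecreasing, with values in $[0,3q]$. A reception lowers $\Psi$ by at most $D_k$, and does so only if $p_k^+<\theta-2q$. In that case $P_{k+1}$ is low and the reception is marked. The change of $\Phi$ over a long run is therefore at least
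\[
-3q-\sum_{k\text{ marked in the run}}D_k.
\]

The changes over successive runs add up to at most $c$. Hence
\[
qN_0\le c+\frac{3qK}L+\sum_{k\le K,\ k\text{ marked}}D_k,
\]
and Lemma~\ref{lem:marked} gives $\Ex N_0\le4K/L+O(1)$.

Adding (i)--(iv), we obtain $\sum_{k=1}^K\Ex[1-\nu_k]\le\sum_{k=1}^K\Ex p_k/\bar p+6K/L+O(1)$.
\end{proof}

\subsection{Comparison with Periodic Schedules}

\begin{theorem}
\label{thm:main}
Let $\beta\in(0,1)$, $E>0$ and $\varepsilon\in(0,1)$.

(i) For every $\lambda\in(0,1]$ there are an admissible single sensor system and a periodic schedule, with cost $\rho^{\rm per}$, such that for every $P_0$
\begin{equation}
\label{eq:main}
\rho^{\rm per}\le\varepsilon(1-\beta)E,\qquad \rho^{\rm mon}\ge(1-\varepsilon)(1-\beta)E.
\end{equation}
For fixed $\lambda$, the state and measurement dimensions are $O(\varepsilon^{-6})$.

(ii) There are a $\lambda_\varepsilon<1$, an admissible system with three states and a scalar measurement, and a periodic schedule, such that (\ref{eq:main}) holds for every $\lambda\in[\lambda_\varepsilon,1]$ and every $P_0$.
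\end{theorem}
\begin{proof}
Let $L=\lceil6/\varepsilon\rceil$. We use case (a) for part (i) with $\lambda<1$. We use case (b) for part (ii), which also gives part (i) with $\lambda=1$. We first choose $d$, $m$, $r$ and $\sigma^2$, independently of $q$, so that a burst of length $m$ starting at a time $\ge2$ is $\sigma^2$-good with probability at least $1/2$, and
\begin{equation}
\label{eq:eff}
m\sigma^2\le\frac{a^2}{16L^3}.
\end{equation}

\emph{Case (a).} Let $d=\lceil80L^3/(\lambda a^2)\rceil$, which is $O(L^6)$ for fixed $\lambda$. Let $m\ge2d$ be even. For $t$ in the first half of the burst and $1\le j\le d$, let $\chi_{t,j}\triangleq\gamma_t\cdots\gamma_{t+j-1}$. If $\chi_{t,j}=1$, the estimator can form the telescoping sum
\begin{equation}
\label{eq:tele}
\sum_{i=1}^j\kappa^{1-i}y^{(i)}_{t+i-1}
=\xi_t+\kappa^{1-j}z^{(j)}_{t+j-1}+\sum_{i=1}^j\kappa^{1-i}v^{(i)}_{t+i-1}.
\end{equation}
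The $z$ terms are independent for different pairs $(t,j)$, with variances $\lambda^{j-1}$. Each sum of $v$ terms has variance at most $dr$, and so does any convex combination of these sums.

Let $V\triangleq\sum_{t,j}\chi_{t,j}\lambda^{1-j}$. If $V>0$, averaging (\ref{eq:tele}) with weights $\chi_{t,j}\lambda^{1-j}/V$ shows that the burst is $(1/V+dr)$-good.

We have $\Ex V=md\lambda/2$. For fixed $d$ and $\lambda$, the sums over $j$ are bounded, and are independent for values of $t$ at least $d$ apart. Thus $V$ has variance $O(m)$. By Chebyshev's inequality we can fix $m$ so large that $\mathbb{P}(V\ge md\lambda/4)\ge1/2$. Take $r=1/(md^2\lambda)$ and $\sigma^2=5/(md\lambda)$. Then (\ref{eq:eff}) holds by the choice of $d$.

\emph{Case (b).} Let $m=\lceil48L^3/a^2\rceil$, $r=1/m$ and $\lambda_\varepsilon=1-1/(2m)$. For $\lambda\ge\lambda_\varepsilon$, the whole burst is received with probability $\lambda^m\ge1/2$. In the mean of its measurements the $z$ terms telescope, leaving noise of variance $2/m^2+r/m$. So we can take $\sigma^2=3/m^2$, and (\ref{eq:eff}) holds.

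In both cases, now set
\[
T=Lm,\qquad q=\frac{\sigma^2}T,\qquad W=\diag\Big(\frac1{\bar p},\ \frac{I_{2d}}{2dL}\Big).
\]
By (\ref{eq:eff}) we have $q\le a^2$. Lemma~\ref{lem:lower} then gives $\rho_W\ge1-6/L\ge1-\varepsilon$ for every monotone policy.

For the $(m,T)$ schedule, Lemma~\ref{lem:periodic} and (\ref{eq:eff}) give
\[
\limsup_k\frac{\Ex p_k}{\bar p}\le\frac{4\sigma^2}{a\sqrt q}=\frac{4\sqrt{Lm\sigma^2}}a\le\frac1L.
\]
By (\ref{eq:reset}), the other $2d$ diagonal entries of $P_k$ are at most one for $k\ge2$, so they contribute at most $1/L$. The transmission rate is $1/L$. Hence $\rho_W\le3/L\le\varepsilon$. The change of coordinates in Section~\ref{sec:opt} gives (\ref{eq:main}).
\end{proof}

In the next statement, averages are upper limits of expected time averages.

\begin{corollary}
\label{cor:gap}
Let $\lambda\in(0,1]$.

(i) The supremum of $\rho^{\rm mon}-\rho^*$ over admissible systems with $\rho^*<\infty$ equals $(1-\beta)E$.

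(ii) For every $\delta\in(0,1)$ there are an admissible system and a periodic schedule of transmission rate at most $\delta$ with the following property. If the average of $\tr P_k$ under a monotone policy is at most $1/\delta$ times its average under the schedule, then that policy has average transmission rate at least $1-\delta$.
\end{corollary}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:always} and Theorem~\ref{thm:main}. For (ii), take $\varepsilon=\delta^2/2$ in (\ref{eq:main}). The covariance term in the cost of the monotone policy is then at most $(\delta/2)(1-\beta)E$. Its rate is therefore at least $1-\varepsilon-\delta/2\ge1-\delta$.
\end{proof}

This separates the two transmission schemes of \cite{LDQ} as far as possible. If a single sensor sends its steady state local estimate, restricting to threshold policies costs nothing \cite[Theorem~IV.8]{LDQ}. If it sends measurements, the restriction can forfeit almost all of the energy that scheduling could save.

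\begin{remark}
The loss is not caused by stationarity alone, as the standard occupation measure argument shows (cf.\ \cite{Der}). Extend the periodic schedule and $\{\gamma_k\}$ to negative times, and start from zero covariance at time $-iT$. By (\ref{eq:order}), the covariance at each fixed time increases with $i$. Its mean is bounded, so it converges almost surely to a solution whose law is periodic. Let $(P,\nu)$ be the covariance and the decision at a uniformly random phase, and put $\pi(P)=\mathbb{P}(\nu=1\mid P)$. The law of $P$ is invariant under this stationary policy. Started from that law, the policy has the cost of the periodic schedule.
\end{remark}

\section{Two State Systems}
\label{sec:two}
For fixed $\lambda<1$, the dimension in Theorem~\ref{thm:main} grows as $\varepsilon\to0$. We now show that an unbounded cost ratio needs only two states. For an integer $h\ge10$, let $\alpha\triangleq\sqrt{1-1/h}$, $x_k=(\xi_k,z_k)$, and
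\begin{equation}
\label{eq:two}
A=\begin{bmatrix}1&0\\0&-\alpha\end{bmatrix},\quad
Q=\begin{bmatrix}q&0\\0&1/h\end{bmatrix},\quad
C=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad
R=\begin{bmatrix}1/10&0\\0&1/h\end{bmatrix}.
\end{equation}
An isolated reception gives a bounded amount of information about $\xi$, whereas two consecutive receptions give an amount of order $h$. The first output is there to obstruct such pairs. It makes one reception lower the covariance below earlier values at which the sensor was silent.

\begin{lemma}
\label{lem:two}
For system (\ref{eq:two}), let $q\le h^{-3}$ and $\bar p\triangleq h^2\sqrt q$. Then for every $\lambda\in(0,1]$, every monotone policy and every $P_0$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Ex\Big[\frac{p_k}{\bar p}+46h^4\nu_k\Big]\ge1.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{theorem}
\label{thm:two}
Let $\beta\in(0,1)$, $E>0$, $\lambda\in(0,1]$ and $\Gamma>1$. There are a system with two states, two outputs, invertible $C$ and positive definite $Q$ and $R$, and a periodic schedule of finite cost $\rho^{\rm per}>0$, such that $\rho^{\rm mon}\ge\Gamma\rho^{\rm per}$ for every $P_0$.
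\end{theorem}
\begin{proof}
Let $m=2\lceil\lambda^{-2}\rceil$, and let $M\ge46(m+5)\Gamma$ be an integer. In (\ref{eq:two}) take $h=M^3$ and $q=M^{-16}$, so that $\bar p=M^{-2}$. Let $W=h^{-4}\diag(1/\bar p,1/M)$. By Lemma~\ref{lem:two}, every monotone policy has $\rho_W\ge1/(46h^4)$.

Now use the $(m,T)$ schedule with $T=M^{13}=Mh^4$. A burst contains receptions at two consecutive times $t,t+1$ with probability at least $1-(1-\lambda^2)^{m/2}>1/2$. In that case
\[
\frac{y^{(2)}_{t+1}+\alpha y^{(2)}_t}{1+\alpha}
=\frac{\xi_{t+1}+\alpha\xi_t}{1+\alpha}+\frac{w_t^{(2)}+v^{(2)}_{t+1}+\alpha v^{(2)}_t}{1+\alpha}.
\]
The last term has variance $(2+\alpha^2)/(h(1+\alpha)^2)\le1/h$, since $\alpha\ge1/2$. As $qT=1/h$, Lemma~\ref{lem:periodic} gives $\limsup_k\Ex p_k/\bar p\le4/M$.

Also $(P_k)_{22}\le1+\alpha^{2k}(P_0)_{22}$, and the transmission rate is $m/(Mh^4)$. The schedule therefore has $\rho_W\le(m+5)/(Mh^4)$. This cost is positive because $P_k\ge Q$ for $k\ge1$. The choice of $M$ and the change of coordinates in Section~\ref{sec:opt} complete the proof.
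\end{proof}

\section{Conclusion}
For a single sensor sending measurements of a vector process, we have found the exact worst case price, in average cost, of using a stationary trigger that is monotone in the error covariance. At every positive reception probability, it equals the energy cost of always transmitting. The cost ratio is unbounded already with two states. Changing the measure of covariance size or randomizing the trigger does not remove these losses. Two questions remain open: the worst case additive gap when both the dimension and $\lambda<1$ are fixed, and whether time-varying monotone policies achieve a constant factor guarantee under packet drops.

\appendices

\section{Proof of Lemma~\ref{lem:periodic}}
\label{app:periodic}
Let $iT\le k<(i+1)T$ with $i\ge2$. Bursts $1,\dots,i-1$ end before time $k$, and they are good independently of each other. With probability at most $2^{1-i}$ none is good, and then we use $p_k\le p_0+kq$.

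Otherwise let burst $i-N$ be the last good one among them, and use its linear combination to estimate $\xi_k$. For each time $t$ in that burst, $\xi_k-\xi_t$ has variance at most $q(N+1)T$. The same bound holds for convex combinations of these differences. Given the channel outcomes, the Kalman filter minimizes the mean square error, so $p_k\le\sigma^2+q(N+1)T$.

Set $N=0$ if no burst is good. Then $\mathbb{P}(N>j)\le2^{-j}$, so $\Ex N\le2$. Hence $\Ex p_k\le\sigma^2+3qT+2^{1-i}(p_0+kq)$, and the last term tends to zero. \hfill$\square$

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}
\emph{Step 1: The covariance recursion.} For $k\ge1$, let $u_k\triangleq1/p_k$, $b_k\triangleq(P_k)_{12}/p_k$ and $\zeta_k\triangleq\det(P_k)/p_k$. The quadratic form of $P_k^{-1}$ at $(\xi,z)$ is
\begin{equation}
\label{eq:form}
u_k\xi^2+(z-b_k\xi)^2/\zeta_k.
\end{equation}
A reception adds $10\xi^2+h(\xi+z)^2$ to this form. Completing the square shows that it replaces $b_k$ by a convex combination of $b_k$ and $-1$, and that
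\[
\iota_k=10+\frac{(1+b_k)^2}{\zeta_k+1/h}.
\]
The prediction step multiplies $b$ by $-\alpha p_k^+/(p_k^++q)$. Hence $|b_{k+1}|\le\alpha\max(|b_k|,1)$, and $|b_k|\le1$ after a deterministic time depending only on the system and $P_0$.

We consider only later times that also exceed $2h$. The omitted times contribute $O(1)$ to each count below. At every reception we then have
\begin{equation}
\label{eq:iota}
10\le\iota_k\le10+4h\le5h,\qquad\text{and}\qquad\iota_k\le26\ \text{ if }\zeta_k>1/4.
\end{equation}

If there is no reception at times $k-2h,\dots,k-1$, then $P_k\ge f^{2h}(0)=\diag(2hq,1-\alpha^{4h})$. Since $1/\zeta_k=(P_k^{-1})_{22}$, this gives $\zeta_k\ge1-e^{-2}>3/4$. With $N\triangleq\sum_{k=1}^K\nu_k$, it follows that
\begin{equation}
\label{eq:warm}
\#\{k\le K:\zeta_k<3/4\}\le2hN+O(1).
\end{equation}

\emph{Step 2: A threshold.} For $u>0$, let $G(u)\triangleq\diag(1/u,1/2)$. For $|b|\le1$, the Cauchy--Schwarz inequality gives
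\[
2z^2\le4(z-b\xi)^2+4\xi^2,\qquad \tfrac43(z-b\xi)^2\le2z^2+4\xi^2.
\]
By (\ref{eq:form}), the first inequality shows that $P_k\le G(u_k-4)$ if $\zeta_k\le1/4$ and $u_k>4$. The second shows that $P_k\ge G(u_k+4)$ if $\zeta_k\ge3/4$.

Let $\bar u\triangleq(h^3q)^{-1/2}\ge1$, so that $\bar p^2=h/\bar u^2$. Since $\pi(G(u))$ is nonincreasing in $u$, there is a $u^*\in[0,\bar u]$ with $\pi(G(u))>h^{-2}$ for $0<u<u^*$ and $\pi(G(u))\le h^{-2}$ for $u^*<u\le\bar u$. Monotonicity of $\pi$ yields
\begin{align}
\zeta_k\le1/4,\ \ u^*+4<u_k\le\bar u\quad&\Rightarrow\quad\pi(P_k)\le h^{-2},\label{eq:rare}\\
\zeta_k\ge3/4,\ \ u_k<u^*-4\quad&\Rightarrow\quad\pi(P_k)>h^{-2}.\label{eq:often}
\end{align}
As $\Ex N=\sum_{k=1}^K\Ex\pi(P_k)$, (\ref{eq:warm}) and (\ref{eq:often}) imply
\begin{equation}
\label{eq:zone}
\Ex\,\#\{k\le K:u_k<u^*-4\}\le(2h+h^2)\Ex N+O(1)\le2h^2\Ex N+O(1).
\end{equation}

\emph{Step 3: Highly informative receptions are rare.} Call a reception at time $k\le K$ \emph{exceptional} if $\zeta_k\le1/4$ and $u_k\le\bar u$. By (\ref{eq:warm}) and (\ref{eq:rare}), the expected number of exceptional receptions with $u_k>u^*+4$ is at most $2\Ex N/h+O(1)$.

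Consider an exceptional reception with $u_k\le u^*+4$. By Step 1, the preceding reception occurred at a time $t\ge k-2h$. We have $p_k=p_t^++(k-t)q$ and $(k-t)qu_k\le2hq\bar u^2=2/h^2\le1/2$. Therefore
\[
\frac1{p_t^+}=\frac{u_k}{1-(k-t)qu_k}\le u_k+4hq\bar u^2\le u^*+5.
\]
By (\ref{eq:iota}), $u_t=1/p_t^+-\iota_t\le u^*-5$. In particular, such receptions exist only if $u^*>5$, which we assume while counting them.

Follow the quantity $H(p)\triangleq\min(1/p,u^*-4)\in(0,\bar u]$. The update at time $t$ raises it by at least one, and different $k$ give different $t$. No measurement update lowers it. The prediction step into a time $j$ lowers it only if $u_j<u^*-4$. That step raises $1/H$ by at most $q$, so it lowers $H$ by at most $q\bar u^2=h^{-3}$.

By (\ref{eq:zone}), the expected number of exceptional receptions with $u_k\le u^*+4$ is thus at most $2\Ex N/h+O(1)$. In total, the expected number of exceptional receptions is at most $4\Ex N/h+O(1)$.

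\emph{Step 4: Balancing the drift.} Follow $\min(p,\bar p)$. By (\ref{eq:trunc}) and (\ref{eq:iota}), a reception lowers it by at most
\begin{itemize}
\item $26\bar p^2$, if $\zeta_k>1/4$;
\item $p_k^2\iota_k\le5h/\bar u^2=5\bar p^2$, if $u_k>\bar u$;
\item $5h\bar p^2$, if the reception is exceptional.
\end{itemize}
The expected total decrease up to time $K$ is therefore at most $(26+20)\bar p^2\Ex N+O(1)$. Prediction steps never lower $\min(p,\bar p)$, and the step into time $k$ raises it by $q$ whenever $p_k\le\bar p$. Since $\bar p^2=h^4q$,
\[
\Ex\,\#\{k\le K:p_k\le\bar p\}\le46h^4\Ex N+O(1).
\]
The number of remaining times is at most $\sum_{k=1}^Kp_k/\bar p$. Adding the two bounds and dividing by $K$ proves the lemma. \hfill$\square$

\end{document}
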